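# On the Submodular Dominance of Temporal Difference Learning over Monte Carlo and its Extension to Markovian Sampling

Claude

*Autonomous unpublished manuscript*

## Contributions

1. We show that the joint error of tabular temporal difference (TD) learning is asymptotically no larger than that of Monte Carlo (MC) estimation under every convex submodular loss, and that submodularity is necessary.

   **Context:** Pan & Schölkopf (2026) proved the comparison for the variance at one state.

2. We prove the same comparison along a single Markovian trajectory, provided that a state is updated when the agent returns to it. If it is updated when the agent leaves, the comparison can fail by an unbounded factor, but it holds up to an explicit additive term.

   **Context:** Pan & Schölkopf (2026) treated phased and IID sampling and left Markovian sampling open.

## Abstract

Tabular TD learning with $n$ independent samples per update is known to have no more asymptotic variance than the average of $n$ MC returns. We strengthen this result in two ways. First, we compare the whole vector of errors: TD is at least as good as MC for every convex submodular loss, and no other convex loss satisfying a mild regularity condition has this property. Second, we remove the need for independent samples. Along one trajectory of any irreducible chain, TD satisfies the same inequality, with constant one and no term involving the mixing time, if each update waits until the agent returns to the state concerned. In particular, this delay removes the Markovian bias exactly, at every constant learning rate. Without the delay, the variance ratio is unbounded already for two states, although the root mean squared error exceeds that of MC by at most $O(1/n)$.

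## 1 Introduction

TD learning (Sutton, 1988) replaces the tail of a sampled return by an existing value estimate. That estimate is itself noisy, so it is not obvious that the replacement helps. Pan & Schölkopf (2026) showed that, in the long run, it does no harm: with $n$ samples per update, the variance of TD at each state is at most that of an average of $n$ returns.

This result leaves two questions. The first concerns the loss. States that bootstrap from a common successor inherit the same noise, so TD errors are dependent across states. Statewise variances therefore do not tell us how TD compares with MC on value differences, on the largest estimate, or in the maximum norm.

The second concerns the data. Their proof needs each new batch to be independent of the current estimates. This fails when all data come from one trajectory, where the sampled transitions also decide which state is updated next.

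We address both questions by reading the updates from the newest to the oldest. In this order, it is enough that each batch is independent of the *later* ones, given the state at which it is used. Along a single trajectory this property holds exactly, once updates are timed appropriately. Our results are as follows:

- TD is asymptotically no worse than MC for every convex submodular loss, under phased, IID and Markovian sampling (Theorem 1).
- Submodularity is necessary (Theorem 2). For the $\ell_p$ norms, which are not submodular when $p>1$, TD loses at most a factor $4/3$ (Corollary 1).
- The timing is necessary for the exact inequality. Ignoring it costs at most an additive $O(1/n)$ (Theorem 3).

We close with a two-state example that separates the two timings.

## 2 Background

We work with a finite Markov decision process (MDP) with states $\mathcal S$, rewards $r(s,a)$, discount $\gamma\in(0,1)$ and a fixed policy $\pi$, whose value vector is $\mathbf V^\pi$. Fix a backup length $k\ge1$ and a batch size $n\ge1$, and put $\beta=\gamma^k$.

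A *segment* $\tau$ is a $k$-step trajectory of positive probability under $\pi$. We write $R(\tau)$ for its discounted reward, $\operatorname{end}(\tau)$ for its final state and $q(\tau)$ for its probability given its first state. A *batch* at $x$ consists of $n$ segments starting at $x$. TD uses a batch through the update

$$
V(x)\leftarrow\frac1n\sum_{i=1}^n\big(R(\tau_i)+\beta V(\operatorname{end}(\tau_i))\big).\tag{1}
$$

The initial vector $\mathbf V^0$ is deterministic and arbitrary. Let $I$ be a compact interval containing its entries and all numbers $r(s,a)/(1-\gamma)$. Every return and every estimate then lies in $I$. Table 1 collects the remaining notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\mathbf G$ | vector of independent discounted returns, one from each state |
| $\mathbf V_{\rm MC}$ | average of $n$ independent copies of $\mathbf G$ |
| $\mathbf V^T$ | TD estimate after $T$ iterations |
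| $\mathbf e^T,\ \mathbf e_{\rm MC}$ | the errors $\mathbf V^T-\mathbf V^\pi$ and $\mathbf V_{\rm MC}-\mathbf V^\pi$ |
| $Q$ | $k$-step transition matrix under $\pi$ |
| $B$ | length of $I$ |

**Phased and IID Sampling.** In the *phased* setting (Kearns & Singh, 1998), each iteration draws independent segments to form a batch at every state, and applies (1) to all states at once. In the *IID* setting, each iteration draws one state from a fixed distribution of full support and updates it with a new batch. For both settings, Pan & Schölkopf (2026, Theorems 1 and 3) proved

$$
\lim_{T\to\infty}\operatorname{Var}(V^T(s))\le\operatorname{Var}(V_{\rm MC}(s)).\tag{2}
$$

**Markovian Sampling.** Here the agent follows one trajectory from an arbitrary state $X_0$, without resets. We assume that $Q$ is irreducible, and allow it to be periodic. Each state has a buffer, initially empty. Iteration $T$ consists of two operations:

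- **(a)** If the buffer of $X_{T-1}$ holds $n$ segments, update $V(X_{T-1})$ by (1) and empty the buffer.
- **(b)** Follow $\pi$ for $k$ steps, producing a segment $\tau_T$ from $X_{T-1}$ to $X_T$. Add it to the buffer of $X_{T-1}$.

We say that TD updates *on return* if the order is (a), (b), and *on departure* if it is (b), (a). The two versions use the same batches and discard no data. The first merely holds a completed batch until the agent is back at its state.

**Submodular Functions.** Let $\vee$ and $\wedge$ denote the coordinatewise maximum and minimum. A function $h$ is *submodular* if

$$
h(u\vee v)+h(u\wedge v)\le h(u)+h(v)\qquad\text{for all }u,v.
$$

For smooth $h$, this is equivalent to $\partial_i\partial_jh\le0$ for all $i\ne j$ (Topkis, 1978). Sums of submodular functions are submodular. We use two further facts.

- **(S1)** If $h$ is submodular and each coordinate of a map $\psi$ is a nondecreasing function of a single input coordinate, then $h\circ\psi$ is submodular. Indeed, $\psi$ commutes with $\vee$ and $\wedge$.
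- **(S2)** The function $h(v)=\max_s\phi_s(v(s))$ is submodular if all $\phi_s$ are nondecreasing. Indeed, $h(u\vee v)=\max(h(u),h(v))$ and $h(u\wedge v)\le\min(h(u),h(v))$. By symmetry, the same holds if all $\phi_s$ are nonincreasing.

## 3 Error of Monte Carlo (MC) and TD Learning

We first describe how a single-sample update acts on independent returns. We then write TD as an average of such updates.

**Error of MC.** Applied to $\mathbf G$, a single-sample update preserves the law of each coordinate, but makes some coordinates share a return. Sharing can only lower a submodular loss.

**Lemma 1.** *Fix $U\subseteq\mathcal S$. Draw one segment $\tau_x$ from each $x\in U$, independently of each other and of $\mathbf G$. Let $f(v)(x)=R(\tau_x)+\beta v(\operatorname{end}(\tau_x))$ for $x\in U$, and $f(v)(x)=v(x)$ otherwise. Then $\mathbb E\,h(f(\mathbf G))\le\mathbb E\,h(\mathbf G)$ for every continuous submodular $h$.*

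*Proof.* Condition on the segments. Then $f(\mathbf G)(x)=a_x+b_xG(y_x)$ for fixed numbers $a_x$ and $b_x>0$ and fixed states $y_x$. Let the variables $Z_x$ be independent, with $Z_x$ distributed as $G(y_x)$. Once we average over the segments, the Markov property shows that $(a_x+b_xZ_x)_x$ has the law of $\mathbf G$.

We pass from this vector to $f(\mathbf G)$ by repeatedly merging two groups of coordinates that have the same $y_x$. Suppose that the two groups use independent copies $Z,Z'$ of $G(y_x)$, and hold all other variables fixed. By (S1), the loss is a submodular function $g$ of these two variables, so

$$
g(Z,Z)+g(Z',Z')\le g(Z,Z')+g(Z',Z).
$$

Thus $\mathbb E\,g(Z,Z)\le\mathbb E\,g(Z,Z')$, and no merge increases the expected loss. ∎

**Error of Multi-Step TD.** A *history* is a random sequence $(U_j,D_j)_{j\ge1}$ that lists iterations from the newest to the oldest. The set $U_j$, possibly empty, contains the states being updated, and $D_j$ contains a batch for each of them. Let $F_j$ be the resulting affine map on value vectors, and let $F_{1:J}=F_1\circ\cdots\circ F_J$.

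We call the history *fresh* if:

1. given $(U_1,D_1,\dots,U_{j-1},D_{j-1},U_j)$, the segments in $D_j$ are independent, each with law $q$ from its starting state;
2. almost surely, every state belongs to infinitely many $U_j$.

The set $U_j$ may depend in any way on $D_1,\dots,D_{j-1}$.

Each $F_j$ is nonexpansive in the maximum norm. A run of consecutive updates that covers $\mathcal S$ contracts this norm by $\beta$. Hence, if $U_1,\dots,U_J$ split into $\rho$ covering runs,

$$
\operatorname{diam}F_{1:J}(I^{\mathcal S})\le\beta^\rho B.\tag{3}
$$

These images are nested. Under condition 2, the limit $\mathbf V^\infty=\lim_JF_{1:J}(v)$ therefore exists and is the same for all $v\in I^{\mathcal S}$.

**Lemma 2.** *For every fresh history and every convex submodular $L:\mathbb R^{\mathcal S}\to\mathbb R$, we have $\mathbb E\,L(\mathbf V^\infty)\le\mathbb E\,L(\mathbf V_{\rm MC})$.*

*Proof.* Shuffle each batch by an independent uniform permutation. For $\ell=1,\dots,n$, let $f_j^\ell$ be the single-sample update of $U_j$ that uses the $\ell$th segment of each shuffled batch in $D_j$. Let $\mathbf G^1,\dots,\mathbf G^n$ be copies of $\mathbf G$, independent of each other and of everything else. Define

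$$
\mathbf W_J=\frac1n\sum_{\ell=1}^nf^\ell_{1:J}(\mathbf G^\ell),
$$

so that $\mathbf W_0$ has the law of $\mathbf V_{\rm MC}$.

Given the history, for each fixed $\ell$ the affine maps $f_1^\ell,\dots,f_J^\ell$ are independent, with means $F_1,\dots,F_J$. Thus $\mathbb E[\mathbf W_J\mid\text{history}]=F_{1:J}(\mathbf V^\pi)$. By Jensen's inequality,

$$
\mathbb E\,L(F_{1:J}(\mathbf V^\pi))\le\mathbb E\,L(\mathbf W_J).\tag{4}
$$

Next, condition on the first $J-1$ entries of the history, on their permutations, and on $U_J$. This fixes the function

$$
\Psi(g^1,\dots,g^n)=L\Big(\frac1n\sum_\ell f^\ell_{1:J-1}(g^\ell)\Big),
$$

which is submodular in each vector $g^\ell$ by (S1). By freshness, the vectors $f_J^\ell(\mathbf G^\ell)$ are conditionally independent, and each has the form considered in Lemma 1. Replacing them by $\mathbf G^\ell$, one at a time, gives

$$
\mathbb E\,L(\mathbf W_J)\le\mathbb E\,L(\mathbf W_{J-1})\le\cdots\le\mathbb E\,L(\mathbf V_{\rm MC}).
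$$

Combine this with (4) and let $J\to\infty$, using bounded convergence. ∎

The next lemma connects histories to the actual iterates.

**Lemma 3.** *Consider phased sampling, IID sampling, or Markovian sampling with updates on return. There are finitely many fresh histories, with limits $\mathbf V_i^\infty$, and probability vectors $\lambda_T$ such that, for every continuous $\phi$,*

$$
\mathbb E\,\phi(\mathbf V^T)-\sum_i\lambda_T(i)\,\mathbb E\,\phi(\mathbf V_i^\infty)\longrightarrow0.\tag{5}
$$

For phased and IID sampling, the iterations are independent and identically distributed. They form a fresh history, and $\mathbf V^T$ has the law of $F_{1:T}(\mathbf V^0)$, which converges to $\mathbf V^\infty$. The Markovian case is proved in Section 4 and Appendix A.1.

**Theorem 1.** *Consider phased sampling, IID sampling, or Markovian sampling with updates on return. For all $n,k\ge1$ and every convex submodular $L:\mathbb R^{\mathcal S}\to\mathbb R$,*

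$$
\boxed{\ \limsup_{T\to\infty}\mathbb E\,L(\mathbf e^T)\le\mathbb E\,L(\mathbf e_{\rm MC}).\ }
$$

*In particular, $\mathbb E\,\mathbf V^T\to\mathbf V^\pi$ and $\limsup_T\operatorname{Var}(V^T(s))\le\operatorname{Var}(V_{\rm MC}(s))$ for every $s$.*

*Proof.* Apply Lemmas 2 and 3 to $v\mapsto L(v-\mathbf V^\pi)$. For the last statement, take $L(e)=\pm e(s)$ and $L(e)=e(s)^2$. ∎

**Which losses are covered?** The following are all convex and submodular.

- $\phi(e(s))$ for convex $\phi$. This covers absolute moments of order at least one and the moment generating function, so Chernoff bounds for MC carry over to TD. The square gives (2).
- $\phi(e(s)-e(s'))$ for convex $\phi$, which measures the error in a value difference.
- $\max_s(V^\pi(s)+e(s))-\max_sV^\pi(s)$, the overestimation of the best value.
- The span $\max_se(s)-\min_se(s)$, which bounds the regret of choosing the state with the highest estimate.

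**Can the class be enlarged?** Under a mild regularity condition, no other convex loss is covered.

**Theorem 2.** *Fix $n$, $k$ and $\gamma$. Let $L:\mathbb R^d\to\mathbb R$ be Lipschitz or have a Lipschitz gradient, and suppose that it is not submodular. Then there is an MDP with distinct states $s_1,\dots,s_d$ for which phased TD, started at zero, satisfies*

$$
\lim_{T\to\infty}\mathbb E\,L\big(e^T(s_1),\dots,e^T(s_d)\big)>\mathbb E\,L\big(e_{\rm MC}(s_1),\dots,e_{\rm MC}(s_d)\big).
$$

The proof is in Appendix A.2. For example, the $\ell_p$ norm on two states is not submodular when $p>1$, as $u=(1,-1)$ and $v=(0,0)$ show. TD can therefore be strictly worse than MC in expected Euclidean or maximum norm. The factor it loses is bounded independently of the number of states.

**Corollary 1.** *In the settings of Theorem 1, for any nonnegative convex functions $\phi_s$ and any $p\in[1,\infty]$,*

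$$
\limsup_T\mathbb E\max_s\phi_s(e^T(s))\le\tfrac43\,\mathbb E\max_s\phi_s(e_{\rm MC}(s)),
$$

$$
\limsup_T\mathbb E\|\mathbf e^T\|_p\le\tfrac43\,\mathbb E\|\mathbf e_{\rm MC}\|_p .
$$

*The constant in the first inequality is attained for $n=1$.*

The proof is in Appendix A.3.

**When is Theorem 1 tight?** Let $n=1$ and let $h$ be a continuous function of one coordinate. Both $h$ and $-h$ are submodular, so the proof of Lemma 2 gives $\mathbb E\,h(\mathbf W_J)=\mathbb E\,h(\mathbf G)$. Moreover, $\mathbf W_J=F_{1:J}(\mathbf G^1)\to\mathbf V^\infty$. Hence $V^T(s)$ converges in law to the return $G(s)$, in every MDP and in all three settings. The constant one cannot be lowered.

**A remark on learning rates.** The argument also applies when an update moves only part of the way to its target.

**Corollary 2.** *Let $\alpha\in(0,1]$, and replace the right-hand side of (1) by $(1-\alpha)V(x)$ plus $\alpha$ times that right-hand side. Then Theorem 1 still holds, and*

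$$
\limsup_T\mathbb E\,e^T(s)^2\le\alpha\operatorname{Var}(V_{\rm MC}(s)).
$$

The proof is in Appendix A.4. For $n=k=1$ and updates on return, this is ordinary one-step TD, except that each transition out of $s$ is used at the next visit to $s$. Its asymptotic bias is exactly zero. Constant-rate linear stochastic approximation with Markovian data generally has a bias of order $\alpha$ (Huo et al., 2022).

## 4 Markovian Sampling and the Last-Exit Tree

We now explain why one trajectory produces fresh histories. Consider the stationary chain $(X_t)_{t\in\mathbb Z}$, with segments $\tau_t$ from $X_{t-1}$ to $X_t$. The *stack* of a state $y$ at time $t$ lists the segments $\tau_u$, $u\le t$, that start at $y$, with the newest on top.

A configuration of stacks is *admissible for $x$* if, from every $y\ne x$, following the top segments leads to $x$. In other words, the tops at the states other than $x$ form a tree directed towards $x$.

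A *backward step* from such a configuration follows the top segments from $x$ until they first return to $x$. It removes the last segment used and moves to that segment's starting state.

Let $\Pi$ be the law under which all entries of all stacks are independent with law $q$.

**Lemma 4.** *Given $X_0=x$, the stacks at time $0$ have law $\Pi$ conditioned on being admissible for $x$. A backward step from the position and stacks at time $t$ removes $\tau_t$ and recovers the position and stacks at time $t-1$.*

This is a form of a classical fact about last exits (see Section 6), and we prove it in Appendix A.5. Its important feature is that the conditioning involves only the top entries, and does not involve the stack of the current state at all.

Fix a state $x$ and a vector $c\in\mathbb Z_n^{\mathcal S}$, which records the numbers of departures modulo $n$. Condition on $X_0=x$, and put

$$
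C_0=c,\qquad C_{t-1}=C_t-\mathbf 1_{X_{t-1}}.
$$

We define a history $\mathcal H_{x,c}$ whose $j$th entry describes iteration $t=1-j$. If $C_{t-1}(X_{t-1})=0$, then $U_j=\{X_{t-1}\}$ and the batch consists of the top $n$ entries of the stack of $X_{t-1}$ at time $t-1$. Otherwise $U_j$ is empty. This is the rule for updating on return.

**Lemma 5.** *Every history $\mathcal H_{x,c}$ is fresh.*

*Proof.* Regard the stack entries at time $0$ as cards lying face down, and first turn over the tops at all states other than $x$. By Lemma 4, the remaining cards are conditionally independent with law $q$. This stays true as we turn over more cards, provided that each choice of card depends only on the cards already seen.

For $t=0,-1,\dots$, do the following:

1. Turn over any top card that is still face down and perform a backward step. This determines $\tau_t$, $X_{t-1}$ and $U_j$, where $j=1-t$.
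2. If $U_j$ is nonempty, turn over its batch.

We claim that, just before step 2, every card remaining in the stack of $X_{t-1}$ is face down. The backward steps have looked only at cards that were on top at some time $u\ge t$. At the state $X_{t-1}$, these are $\tau_t$ and newer segments. The batches already turned over at this state belong to later updates, so they also consist of $\tau_t$ and newer segments. All these cards have been removed, which proves the claim.

The variables $U_1,D_1,\dots,D_{j-1},U_j$ are functions of the cards seen before step 2. The claim thus gives the first condition of freshness. The second holds because the stationary irreducible chain leaves every state infinitely often in the past. ∎

Appendix A.1 shows that these finitely many histories satisfy (5), which completes the proof of Theorem 1.

### 4.1 Updating on Departure

When TD updates on departure, the batch includes $\tau_t$. This card has already been seen when the update is reached, so it need not have law $q$. It is, however, the only such card in the batch.

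**Theorem 3.** *Consider Markovian sampling with updates on departure, and let*

$$
\Delta=\frac{B}{n-(n-1)\beta}\le\frac{B}{n(1-\beta)}.
$$

*(i) For every state $s$,*

$$
\limsup_T\sqrt{\mathbb E\,e^T(s)^2}\le\sqrt{\operatorname{Var}(V_{\rm MC}(s))}+\Delta.
$$

*If $L$ is convex, submodular and $\kappa$-Lipschitz in the maximum norm, then*

$$
\limsup_T\mathbb E\,L(\mathbf e^T)\le\mathbb E\,L(\mathbf e_{\rm MC})+\kappa\Delta.
$$

*(ii) For $k=1$ and any fixed $n$ and $\gamma$, the ratio $\limsup_T\operatorname{Var}(V^T(s))/\operatorname{Var}(V_{\rm MC}(s))$ is unbounded over two-state MDPs.*

*Proof of (i).* Define the histories as above, except that iteration $t$ updates $X_{t-1}$ when $C_t(X_{t-1})=0$. The batch is now $\tau_t$ together with the top $n-1$ entries of that state's stack at time $t-1$. Appendix A.1 proves (5) for these histories as well.

The claim in the proof of Lemma 5 still holds, because later batches at $X_{t-1}$ contain only segments newer than $\tau_t$. In every batch, replace the newest segment by an independent segment from the same state, leaving the sets $U_j$ unchanged. The resulting history is fresh. Denote its maps by $\widetilde F_j$ and its limit by $\widetilde{\mathbf V}^\infty$.

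Let $v,\tilde v\in I^{\mathcal S}$ satisfy $\|v-\tilde v\|_\infty\le\Delta$. All targets lie in $I$, so at the updated state $F_j(v)$ and $\widetilde F_j(\tilde v)$ differ by at most

$$
\frac{n-1}{n}\beta\Delta+\frac Bn=\Delta.
$$

The other coordinates are unchanged. By induction, $\|\mathbf V^\infty-\widetilde{\mathbf V}^\infty\|_\infty\le\Delta$. Now apply Lemma 2 to $\widetilde{\mathbf V}^\infty$, use Minkowski's inequality or the Lipschitz bound, and conclude with (5). ∎

Part (ii) is proved in the next section.

## 5 Illustration

Take $k=1$, $\mathbf V^0=0$ and two states $s,u$. At $s$, the policy stays with probability $1-\varepsilon$ and receives reward $0$. With probability $\varepsilon\in(0,1)$, it moves to $u$ and receives $+1$ or $-1$, each equally likely. From $u$, it returns to $s$ with reward $0$. Then $\mathbf V^\pi=0$. The rewards are uncorrelated, so

$$
\operatorname{Var}(V_{\rm MC}(u))\le\frac{\varepsilon\gamma^2}{n(1-\gamma^2)}.\tag{6}
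$$

**The Return Case.** By Theorem 1, the asymptotic variance of TD at $u$ also satisfies (6). It vanishes as $\varepsilon\to0$.

**The Departure Case.** Given the sequence of states, $V^T(u)$ is a linear combination of independent reward signs. Its mean is zero, and its variance is the expected sum of the squared coefficients.

Let $A_T$ be the event that the most recent update of $u$ came immediately after an update of $s$. On $A_T$, that update of $s$ used the transition from $s$ to $u$. The sign of its reward then has coefficient $\gamma/n$ in $V^T(u)$. Hence

$$
\operatorname{Var}(V^T(u))\ge\frac{\gamma^2}{n^2}\Pr(A_T).
$$

Consider the chain formed by the position and the two departure counts modulo $n$. It is irreducible, since staying at $s$ adds $(1,0)$ to the counts and an excursion through $u$ adds $(1,1)$. In its stationary version, the counts at a given time are uniform and independent of the path.

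The time of the most recent update of $u$ depends only on the path and on the count at $u$. The preceding iteration is a departure from $s$, and it completes a batch with probability $1/n$. So the event has stationary probability $1/n$.

Restrict the event by requiring both updates to lie in the last $m$ iterations. By the ergodic theorem, the average over $T$ of its probability converges to the stationary one. Letting $m\to\infty$ gives $\limsup_T\Pr(A_T)\ge1/n$. Together with (6), this yields

$$
\frac{\limsup_T\operatorname{Var}(V^T(u))}{\operatorname{Var}(V_{\rm MC}(u))}\ge\frac{1-\gamma^2}{n^2\varepsilon},
$$

which proves Theorem 3(ii). The state $u$ is reached only after a rare reward, so it bootstraps from estimates in which that reward is overrepresented. ∎

## 6 Related Work

The closest work is Pan & Schölkopf (2026), whose Theorems 1 and 3 correspond to the squared loss at one state in the phased and IID cases of Theorem 1. Kearns & Singh (2000) earlier bounded the maximum-norm error of phased TD.

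For batch estimators built from independent trajectories, Grünewälder & Obermayer (2011) studied optimality among unbiased estimators under convex losses. Cheikhi & Russo (2023) computed the large-sample gain of TD for values and value differences, and Mou & Qian (2024) proved oracle inequalities relating TD and MC. Theorem 1 concerns the online iterates and holds at every batch size.

For Markovian data, Huo et al. (2022) used the reversed chain to expand the stationary bias. Peng (2026) used time reversal and the variance of the return to obtain near-minimax finite-time rates for standard asynchronous TD. Those rates are stated up to constant and logarithmic factors. Our comparison has constant one on each MDP, but it is asymptotic and does not improve those rates. The loop estimator of Dai & Walter (2021) also uses returns to a state, without bootstrapping across states.

Our probabilistic tools are classical. Composing random maps backwards is surveyed by Diaconis & Freedman (1999). The inequality behind Lemma 1 goes back to Lorentz (1953) and Tchen (1980), and the average over permutations in Lemma 2 follows Hoeffding's (1963) treatment of U-statistics. The law of the last-exit tree is due to Anantharam & Tsoucas (1989), Broder (1989) and Aldous (1990). Lemma 4 is its version for full stacks, in the spirit of the BEST theorem (see Hu et al., 2019) and of walks with local memory (Chan et al., 2018). Corollary 1 is a correlation-gap bound of the kind studied by Agrawal et al. (2012). To our knowledge, the use of these stacks to obtain an exact comparison of TD with MC is new, as is the characterization of the losses.

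## 7 Discussion

Bootstrapping averages over many trajectories and makes different states share them. Averaging helps under convex losses, and sharing helps under submodular ones. Neither effect needs a simulator, since a single trajectory read backwards supplies fresh batches when updates are made on return.

The results have several limitations. (1) They are tabular, on-policy and asymptotic in $T$, and the time needed to approach the limit depends on the chain. (2) As in (2), the benchmark uses $n$ independent returns per state, so the comparison does not equalize the total number of interactions. (3) The MDPs in Theorem 2 have auxiliary states on which the loss does not depend. (4) We do not claim that $\Delta$ in Theorem 3, or $4/3$ for the $\ell_p$ norms, is optimal.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 3 for Markovian Sampling

We prove (5) for both update orders, with the histories $\mathcal H_{x,c}$ of Section 4. Their freshness for updates on return is Lemma 5.

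In the actual run, let $C_t$ count the departures from each state among the first $t$ segments, modulo $n$. We take

$$
\lambda_T(x,c)=\Pr(X_T=x,\ C_T=c).
$$

It suffices to consider a fixed starting state. Let $\mu$ be the stationary distribution of $Q$.

*The recent segments.* The pair $(X_t,C_t)$ is a finite Markov chain. The measure $\nu(x,c)=\mu(x)$ is invariant for it and everywhere positive, so there are no transient states.

The chain therefore stays in one closed communicating class and visits its cyclic classes $K_0,K_1,\dots$ in periodic order. These have a common mass $\nu(K_0)$, and every transition into $K_{t+1}$ comes from $K_t$. By the convergence theorem for finite chains, uniformly over $(x,c)\in K_t$,

$$
\Pr(X_t=x,\ C_t=c)=\mu(x)/\nu(K_0)+o(1).
$$

Fix $m$ and a path of segments $\sigma_1,\dots,\sigma_m$ from $y$ to $x$. If $(x,c)\in K_T$, subtracting the departures of this path from $c$ gives a pair $(y,c')\in K_{T-m}$. By the Markov property,

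$$
\Pr\big((\tau_{T-m+1},\dots,\tau_T)=(\sigma_1,\dots,\sigma_m)\mid X_T=x,\ C_T=c\big)
=\frac{\mu(y)}{\mu(x)}\prod_{i=1}^mq(\sigma_i)+o(1).\tag{7}
$$

The main term is the probability of the same path in the stationary chain, given that it ends at $x$.

*The older segments.* Fix $\rho$. Call the last $m$ segments *sufficient* for $c$ if there is a $J$ with two properties:

- the last $J$ iterations, and all segments in their batches, lie among these $m$ segments;
- the sets $U_1,\dots,U_J$ split into $\rho$ covering runs.

Sufficiency, the least such $J$, and the map $F_{1:J}$ are functions of $c$ and the last $m$ segments. They are the same functions in the actual run and in $\mathcal H_{x,c}$. In each of the finitely many stationary histories, the probability of sufficiency tends to one as $m\to\infty$.

On this event, (3) places both $\mathbf V^T$ and $\mathbf V^\infty_{x,c}$ within $\beta^\rho B$ of the corresponding vector $F_{1:J}(\mathbf V^\pi)$. The function $\phi$ is bounded and uniformly continuous on $I^{\mathcal S}$. Using (7) and letting first $T$, then $m$, then $\rho$ tend to infinity proves (5). ∎

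### A.2 Proof of Theorem 2

Let $Z,Z'$ be independent averages of $n$ independent uniform signs. For $i\ne j$ and $\eta>0$, define

$$
\Gamma(z)=\mathbb E\,L\big(z+\eta Z(\mathbf 1_i+\mathbf 1_j)\big)-\mathbb E\,L\big(z+\eta Z\mathbf 1_i+\eta Z'\mathbf 1_j\big).
$$

We claim that $\Gamma(z)>0$ for some $i,j,\eta,z$. Otherwise, $\Gamma\le0$ would also hold for every convolution $\widetilde L$ of $L$ with a smooth, compactly supported probability density. For $\widetilde L$, Taylor expansion gives

$$
\Gamma(z)=\frac{\eta^2}{n}\,\partial_i\partial_j\widetilde L(z)+o(\eta^2).
$$

Every such $\widetilde L$ would be submodular, and so would their pointwise limit $L$. This contradiction proves the claim.

Fix these $i,j,\eta,z$. The function $\Gamma$ is bounded on $\mathbb R^d$. This is immediate if $L$ is Lipschitz. If $L$ has a Lipschitz gradient, the linear Taylor terms have mean zero and the remainders are uniformly bounded.

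Construct an MDP with two actions per state as follows.

- At each $s_l$, the policy receives $z_l$ with probability $1-\varepsilon$, and $-z_l(1-\varepsilon)/\varepsilon$ with probability $\varepsilon$.
- The states $s_i$ and $s_j$ lead deterministically to a common state $x$ in exactly $k$ steps, through $k-1$ new states with zero reward.
- At $x$, the reward is $\pm\eta/\beta$ with equal probabilities.
- The state $x$ and the other states $s_l$ lead to an absorbing state with zero reward.

Then $\mathbf V^\pi=0$. Let $\mathbf A\in\mathbb R^d$ hold the batch averages of the first rewards at $s_1,\dots,s_d$, independent of $Z$ and $Z'$. For every $T\ge2$, the TD errors at these states have the law of $\mathbf A+\eta Z(\mathbf 1_i+\mathbf 1_j)$. The MC errors have the law of $\mathbf A+\eta Z\mathbf 1_i+\eta Z'\mathbf 1_j$.

The expected losses thus differ by $\mathbb E\,\Gamma(\mathbf A)$. Since $\Pr(\mathbf A=z)\ge1-dn\varepsilon$ and $\Gamma$ is bounded, this difference is positive for small $\varepsilon$. ∎

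### A.3 Proof of Corollary 1

Put $\phi_s^+(z)=\inf_{y\ge z}\phi_s(y)$ and $\phi_s^-(z)=\inf_{y\le z}\phi_s(y)$. These functions are convex, the first is nondecreasing, the second is nonincreasing, and $\phi_s=\max(\phi_s^+,\phi_s^-)$. Let $M^\pm(e)=\max_s\phi_s^\pm(e(s))$. For $t\ge0$, the loss

$$
L_t=t+(M^+-t)_++(M^--t)_+
$$

is convex, is submodular by (S2), and is at least $\max(M^+,M^-)$.

Let $a(u)=\Pr(M^+(\mathbf e_{\rm MC})>u)$ and $b(u)=\Pr(M^-(\mathbf e_{\rm MC})>u)$. Choose $t=\inf\{u\ge0:a(u)+b(u)\le1\}$. Then

$$
\mathbb E\,L_t(\mathbf e_{\rm MC})=\int_0^\infty\min(1,a+b)\,du.
$$

Harris's (1960) inequality states that an increasing event and a decreasing event in independent real variables are nonpositively correlated. The coordinates of $\mathbf e_{\rm MC}$ are independent, so

$$
\Pr\Big(\max_s\phi_s(e_{\rm MC}(s))>u\Big)\ge a+b-ab\ge(a+b)-\tfrac14(a+b)^2\ge\tfrac34\min(1,a+b).
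$$

Integrating and applying Theorem 1 to $L_t$ proves the first inequality.

The case $p=\infty$ follows directly, and $p=1$ follows from Theorem 1. For $1<p<\infty$, take independent positive variables $\zeta_s$ with $\Pr(\zeta_s\le u)=\exp(-u^{-p})$. They have a finite mean. For fixed $e$, the variable $\max_s\zeta_s|e(s)|$ has the law of $\|e\|_p\zeta_s$. Apply the first inequality with $\phi_s(z)=\zeta_s|z|$ and average over $\zeta$. Reverse Fatou applies, with dominating function $B\max_s\zeta_s$.

For sharpness, use the MDP of Appendix A.2 with $n=1$, $z=0$ and $\eta=1$. Take $\phi_{s_i}(y)=y_+$, $\phi_{s_j}(y)=(-y)_+$ and all other $\phi_s=0$. The expected loss is $1$ for TD and $3/4$ for MC. ∎

### A.4 Proof of Corollary 2

A covering run now contracts by $1-\alpha(1-\beta)<1$. Thus (3) and Lemma 3 hold with this factor in place of $\beta$.

In the proof of Lemma 2, retain each $x\in U_j$ independently with probability $\alpha$, using the same decision for all $\ell$. Let $f_j^\ell$ update only the retained states. Its conditional mean is the new map $F_j$. When comparing $\mathbf W_J$ with $\mathbf W_{J-1}$, condition also on the retained sets up to index $J$. The proof is otherwise unchanged, so Theorem 1 holds.

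For the second claim, let

$$
\delta(\tau)=R(\tau)+\beta V^\pi(\operatorname{end}(\tau))-V^\pi(x)
$$

for a segment from $x$. Under $q$, it has mean zero, and we denote its variance by $\sigma^2(x)$. Let $w_j$ and $\widetilde w_j$ be row $s$ of the linear parts of $F_{1:j}$ and $f^1_{1:j}$, respectively. Telescoping gives

$$
F_{1:J}(\mathbf V^\pi)(s)-V^\pi(s)=\sum_{j=1}^J\sum_{x\in U_j}\alpha\,w_{j-1}(x)\,\bar\delta_{j,x},
$$

where $\bar\delta_{j,x}$ is the average of $\delta$ over the batch. By freshness, the summands are orthogonal. Hence

$$
\mathbb E\big(F_{1:J}(\mathbf V^\pi)(s)-V^\pi(s)\big)^2=\frac{\alpha^2}{n}\,\mathbb E\sum_{j=1}^J\sum_{x\in U_j}w_{j-1}(x)^2\sigma^2(x).\tag{8}
$$

In the same way,

$$
\mathbb E\big(f^1_{1:J}(\mathbf V^\pi)(s)-V^\pi(s)\big)^2=\alpha\,\mathbb E\sum_{j=1}^J\sum_{x\in U_j}\widetilde w_{j-1}(x)^2\sigma^2(x).\tag{9}
$$

By Jensen's inequality, the left-hand side of (9) does not decrease if the argument $\mathbf V^\pi$ of $f^1_{1:J}$ is replaced by $\mathbf G^1$. By $J$ applications of Lemma 1, it is then at most $\operatorname{Var}(G(s))$.

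Finally, $w_j=\mathbb E[\widetilde w_j\mid\text{history}]$, so $w_j(x)^2\le\mathbb E[\widetilde w_j(x)^2\mid\text{history}]$. Thus (8) is at most $(\alpha/n)\operatorname{Var}(G(s))=\alpha\operatorname{Var}(V_{\rm MC}(s))$. Let $J\to\infty$ and apply Lemma 3. ∎

### A.5 Proof of Lemma 4

Let $\Omega_x$ be the set of configurations admissible for $x$. Irreducibility gives $\Pi(\Omega_x)>0$. Consider the forward move that, at position $x$, draws a segment $\tau$ with law $q$, pushes it onto the stack of $x$, and moves to $x'=\operatorname{end}(\tau)$.

*Forward and backward steps are inverse.* Start in $\Omega_x$. After the push, the top segments lead from every state to $x$ and then to $x'$, so the new configuration is in $\Omega_{x'}$. Starting from $x'$, they first return to $x'$ through $\tau$. The backward step therefore undoes the push.

Conversely, take a configuration in $\Omega_{x'}$ whose backward step removes a segment $\tau$ starting at $x$. From any state, the tops lead to $x'$ and then around the cycle to $x$. Reaching $x$ for the first time does not use the top at $x$, so removing $\tau$ leaves a configuration in $\Omega_x$.

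*An invariant measure.* For a fixed segment $\tau$ from $x$ to $x'$, pushing $\tau$ is thus a bijection from $\Omega_x$ onto the set of configurations in $\Omega_{x'}$ whose backward step removes $\tau$. This bijection multiplies $\Pi$-measure by $q(\tau)$. As $\tau$ ranges over the segments ending at $x'$, these sets partition $\Omega_{x'}$. It follows that the finite measure

$$
\sum_x\delta_x\otimes\Pi|_{\Omega_x}
$$

is invariant under the forward move.

Normalize this measure and take the corresponding two-sided stationary process. Its positions and pushed segments form the stationary chain of Section 4. Almost surely, every state is left infinitely often in the past, so its stack at each time is exactly the record of its past departures. Conditioning on $X_0=x$ gives the first statement of the lemma. The second is the inverse relation proved above. ∎
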